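\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\alg}{\textsf{SPLICE}}

\begin{document}

\title{SPLICE: The Minimax Cost of Imperfect CSI in Non-Convex Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (OTA-FL) aligns the signals of its clients using channel state information (CSI), which is never exact. In the convergence theorem for CHARLES (Mao et al., 2022), CSI error causes an error floor, and the floor is infinite for Gaussian errors. We determine how much CSI error must cost. For smooth non-convex learning with $m$ clients over Rayleigh fading channels with long blocks and a peak power limit, we find the minimax number of rounds as a function of the CSI error variance, the SNR, the gradient noise and the local computation budget, up to a factor polylogarithmic in $m$. The upper bound is attained by an algorithm called \alg{} (split, clip and estimate). It has no error floor, and its leading term does not depend on the channel. The lower bound holds for all protocols, analog or coded. If $\nu$ is the ratio of the variance of the channel estimate to that of the channel, the worst-case slowdown relative to perfect CSI is $\min\{\nu^{1/3},m^{1/4}\}$, up to the same logarithmic factor.
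\end{abstract}

\section{Introduction}

In federated learning (FL), many clients train one model by exchanging updates with a server~\cite{mcmahan}. Over-the-air FL (OTA-FL) lets them transmit at the same time, so that the wireless channel adds up the updates~\cite{amiri}. To produce the intended sum, each client normally compensates for its own fading. It must do so with limited power and with only an estimate of the channel. This raises a basic question: how many additional training rounds does the estimation error cost?

Mao, Yang, Qiu, Liu and Yener~\cite{charles} studied this question through CHARLES, in which client $i$ inverts its estimate $\hh_t^i$ of the gain $h_t^i$. Their Theorem~1 bounds the expected squared gradient norm by five terms. One of them is the time average of
\begin{equation}\label{eq:floor}
2mG^2\sum_{i=1}^m\alpha_i^2\,\E\big|1-h_t^i/\hh_t^i\big|^2,
\end{equation}
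where $\alpha_i$ are the client weights and $G^2$ bounds the second moment of the stochastic gradients. Neither longer training nor a smaller learning rate reduces this term. As the authors point out, it is infinite for Gaussian estimation errors. Later schemes remove the floor and converge at rate $O(1/\sqrt T)$ in $T$ rounds~\cite{yao,wen}, but the channel remains in the leading coefficient of their bounds. We know of no lower bound on the number of rounds that involves the CSI error.

We answer the question when the fading blocks, whose length is the model dimension, are long compared with the number of clients. Our contributions are the following.
\begin{itemize}
\item We give an algorithm, \alg, that obeys the peak power limit in every round and allows arbitrary data heterogeneity. Its leading error term is that of minibatch SGD over an ideal channel. The floor~\eqref{eq:floor} is replaced by a term that is $O(T^{-2/3})$ uniformly in the CSI error (Theorem~\ref{thm:upper}).
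\item We prove that every term of the bound is necessary up to a factor $O(\log^6m)$, for arbitrary encoders, local computations and downlink messages (Theorem~\ref{thm:lower}). The gap does not depend on the accuracy, the dimension, the SNR or the CSI error.
\item We deduce that imperfect CSI costs at most a factor $\min\{\nu^{1/3},m^{1/4}\}$, up to logarithms, and that this cost is attained (Corollary~\ref{cor:price}). A cost beyond logarithms arises only when low SNR is combined with gradient noise.
\end{itemize}

\begin{table*}[t]
\caption{Non-convex convergence guarantees for OTA-FL over fading channels.}
\label{tab:related}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\textbf{Method} & CSI at clients & Power limit & Past gains fed back & No error floor & Tight in the CSI error\\
\hline
CHARLES \cite{charles} & imperfect & peak & no & $\times$ & $\times$\\ \hline
Truncated inversion \cite{yao} & imperfect & average & no & $\surd$ & $\times$\\ \hline
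NCAirFL \cite{wen} & none & average & no & $\surd$ & not addressed\\ \hline
FedOAG \cite{xiang} & exact & peak & no & $\surd$ & not addressed\\ \hline
\textbf{\alg{} (this paper)} & any quality & peak & yes & $\surd$ & $\surd$ (up to $\log^6 m$)\\ \hline
\end{tabular}
\end{table*}

\section{Related Work}

Zhu et al.~\cite{zhu} analyzed one-bit aggregation under bounded CSI errors. Yao et al.~\cite{yao} showed that truncated channel inversion can be made unbiased under Gaussian errors. Their variance bound, and hence their bound on the number of rounds, grows linearly in $\nu$. Ma et al.~\cite{ma} optimize transceivers against a convergence bound that contains the time-averaged aggregation error. Non-coherent schemes reach the rate $O(1/\sqrt T)$ without instantaneous CSI~\cite{wen,chen}. In~\cite{wen}, the detection error enters the leading term and does not vanish as clients are added. Xiang et al.~\cite{xiang} obtain the same order for time-varying channel statistics, given exact local CSI. Some of these works cover more general channels than ours, and they do not need the feedback of past gains that we use. Information-theoretic lower bounds are known for convex optimization over Gaussian channels~\cite{jha1,jha2}. Table~\ref{tab:related} summarizes the comparison.

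We borrow several ideas. That outdated CSI is useful was shown by Maddah-Ali and Tse~\cite{mat}. Retransmitting a residual goes back to~\cite{sk}, computing modular sums over the air to~\cite{ng}, and learning without amplitude inversion to~\cite{sery}. We also use multi-scale phase estimation~\cite{higgins}, Kashin representations~\cite{lv}, binary-tree summation~\cite{dwork}, the clipped gradient tracker of Clip21~\cite{clip21}, normalized steps~\cite{cm}, and the drift method of~\cite{hajek}. Our lower bound builds on randomly rotated chain functions~\cite{carmon}, on oracles that rarely reveal the next link~\cite{arjevani}, and on splitting a chain between machines~\cite{as}. We modify the chain so that each link requires $\Omega(d)$ nats to cross the channel, which is how the CSI quality enters.

\section{System Model}

We adopt the learning and channel models of~\cite{charles}. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, and $\clip_R$ is the projection onto the centered Euclidean ball of radius $R$.

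\subsection{Federated Learning Model}

There are $m\ge2$ clients with weights $\alpha_i\ge0$ that sum to one. The objective is
\begin{equation}
F(\x)=\sum_{i=1}^m\alpha_iF_i(\x),\qquad \x\in\R^d,
\end{equation}
and the starting point satisfies $F(\x_0)-\inf F\le D$. The local losses $F_i$ may be non-convex and unrelated to each other. In each round, client $i$ may compute up to $\tau\ge1$ stochastic gradients $\nabla F_i(\x,\xi)$ at points of its choice, each with a fresh sample $\xi$. After $T$ rounds the server outputs a point $\widehat\x$. The goal is $\E\|\nabla F(\widehat\x)\|^2\le\eps^2$. We write
\[
\alpha=\max_i\alpha_i\in[1/m,1],\qquad \ell=\ln(em).
\]

\subsection{Communication Model}

In round $t$, client $i$ sends $\mf z_t^i\in\mathbb C^d$ with $\|\mf z_t^i\|^2\le P$. The server receives
\begin{equation}
\mf y_t=\sum_{i=1}^m h_t^i\mf z_t^i+\mf w_t,
\end{equation}
where $h_t^i\sim\mc{CN}(0,\sigma_h^2)$ and $\mf w_t\sim\mc{CN}(\mf 0,\sigma_c^2\mf I_d)$. Before transmitting, client $i$ sees $\hh_t^i=h_t^i+\Delta_t^i$. The errors $\Delta_t^i$ have a common known law with mean zero and variance $\widetilde\sigma_h^2$. All gains, errors, noises and samples are independent. The server is given no CSI. Between rounds it can broadcast without error. The channel enters our results through
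\begin{equation}
\rho=\frac{P\sigma_h^2}{d\sigma_c^2},\qquad \nu=1+\frac{\widetilde\sigma_h^2}{\sigma_h^2}.
\end{equation}
Here $\rho$ is the SNR per client and symbol. Perfect CSI corresponds to $\nu=1$ and no CSI to $\nu=\infty$.

We add one condition that is absent from~\cite{charles}. For a sufficiently large absolute constant $C_0$, we require
\begin{equation}\label{eq:long}
d\ge2m,\qquad d\rho\ge C_0\,m\ell .
\end{equation}
It leaves room for pilots inside a block, and at any fixed $m$ and $\rho$ it holds for all sufficiently large models. Pilots count toward both the block length and the power limit.

\section{The \alg{} Algorithm}

\alg{} splits each local gradient into a slowly moving reference and a clipped remainder. The references carry the data heterogeneity and are aggregated without using $\hh_t^i$. The remainders carry the gradient noise, and only they make use of CSI. We first give the two aggregation routines. In both, client $i$ holds $\mf v^i\in\R^d$ with $\|\mf v^i\|\le R$ for a known $R$, and the server forms an estimate $\widehat{\mf v}$ of $\mf v=\sum_i\alpha_i\mf v^i$.

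\subsection{No CSI at the Clients}

Each client transmits a small multiple of what it still has to deliver, together with a pilot. The server returns the measured gain, and the client subtracts what arrived. Residuals are kept modulo one, so they stay bounded, and they tend to zero even though the sign of the next gain is unknown. Repeating this at several scales gives the following result.

\begin{lemma}\label{lem:blind}
Assume~\eqref{eq:long} and let $0<\delta\le1$. There is a routine that does not use $\hh_t^i$, obeys the power limit, and achieves $\E\|\widehat{\mf v}-\mf v\|^2\le\delta^2R^2$ in
\[
O\Big(\ell^2\ln^2\frac e\delta+\frac{\ell^3}{\rho}\min\Big\{\frac\alpha\delta,\ \ln^2\frac e\delta\Big\}\Big)
\]
rounds. The server broadcasts $m$ real numbers per round.
\end{lemma}

\subsection{Imperfect CSI at the Clients}

The second routine multiplies by the conjugate of a clipped channel estimate. With $H=2\sigma_h\sqrt\nu$, client $i$ sends
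\begin{equation}\label{eq:precoder}
\mf z_t^i=\sqrt P\;\frac{\overline{\clip_H(\hh_t^i)}}{H}\;\frac{\alpha_i\mf v^i}{\alpha R}.
\end{equation}

\begin{lemma}\label{lem:coh}
The signals~\eqref{eq:precoder} obey the power limit. After $n$ rounds, the server has an estimate with
\[
\E\|\widehat{\mf v}-\mf v\|^2\le\frac{8\nu}{n}\Big(\sum_i\alpha_i^2\|\mf v^i\|^2+\frac{\alpha^2R^2}{\rho}\Big).
\]
\end{lemma}

\subsection{Training and Convergence}

For a target accuracy $\eps$, define
\begin{equation}\label{eq:psi}
q=\frac{\alpha\sigma^2}{\tau\eps^2},\qquad
\Psi_\nu=\min\Big\{\Big(\frac q\rho\Big)^{1/2},\Big(\frac{\nu q^2}{\rho}\Big)^{1/3}\Big\},
\end{equation}
where $L$, $\sigma$ and $G$ denote the constants in the assumptions below. Set
\begin{align*}
K&=2\lceil LD/\eps^2+G/\eps\rceil, & n_0&=\lceil1+q+\Psi_\nu\rceil,\\
V&=\eps^2+\sigma^2/(\tau n_0), & Z&=\alpha V/\eps^2 .
\end{align*}
\alg{} starts from $\x_1=\x_0$ and $\mf c_0^i=\widehat{\mf c}_0=\mf 0$. Iteration $k=1,\dots,2K$ consists of five steps.
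\begin{enumerate}
\item During $n_0$ rounds, client $i$ computes the average $\mf g_k^i$ of $\tau n_0$ stochastic gradients at $\x_k$.
\item It updates its reference and forms its remainder:
\begin{align*}
\mf c_k^i&=\mf c_{k-1}^i+\clip_{4\eps}(\mf g_k^i-\mf c_{k-1}^i),\\
\mf e_k^i&=\clip_{V/\eps}(\mf g_k^i-\mf c_k^i).
\end{align*}
\item Let $2^j$ be the largest power of two dividing $k$. The vectors $\mf c_k^i-\mf c_{k-2^j}^i$ are aggregated by Lemma~\ref{lem:blind}, with $R=2^{j+2}\eps$ and $\delta R=\eps/(j+1)^2$. The server adds the result to $\widehat{\mf c}_{k-2^j}$ to obtain $\widehat{\mf c}_k$.
\item The remainders are aggregated into $\widehat{\mf e}_k$, with $R=V/\eps$, by whichever takes fewer rounds: Lemma~\ref{lem:blind} with $\delta R=\eps$, or Lemma~\ref{lem:coh} with $n=\lceil\nu(Z+Z^2/\rho)\rceil$.
\item Let $\widehat{\mf g}_k=\widehat{\mf c}_k+\widehat{\mf e}_k$. If $k\le K$ or $\widehat{\mf g}_k=\mf 0$, then $\x_{k+1}=\x_k$. Otherwise the server broadcasts
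\[
\x_{k+1}=\x_k-(\eps/L)\,\widehat{\mf g}_k/\|\widehat{\mf g}_k\| .
\]
\end{enumerate}
Among the iterations $k>K$, the server keeps the $K/2$ with the smallest $\|\widehat{\mf g}_k\|$. It outputs $\x_k$ for one of them, chosen uniformly.

The first two assumptions are those of~\cite{charles}. The third weakens their global bound on the stochastic gradients to a bound at one point.

\begin{assum}[Smoothness]\label{a1}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assum}
\begin{assum}[Gradient noise]\label{a2}
For all $i$ and $\x$, the vector $\nabla F_i(\x,\xi)$ has mean $\nabla F_i(\x)$, and $\E\|\nabla F_i(\x,\xi)-\nabla F_i(\x)\|^2\le\sigma^2$.
\end{assum}
\begin{assum}[Initial gradients]\label{a3}
$\|\nabla F_i(\x_0)\|\le G$ for all $i$.
\end{assum}

\begin{theorem}[Convergence Rate of \alg]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} and~\eqref{eq:long} hold, and let $0<\eps\le G$. Run with target $c\eps$, \alg{} achieves $\E\|\nabla F(\widehat\x)\|^2\le\eps^2$ in at most
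\begin{equation}\label{eq:upper}
C\Big(\frac{LD}{\eps^2}+\frac G\eps\Big)\Big(\ell^4+\ell^6\frac\alpha\rho+q+\ell^3\Psi_\nu\Big)
\end{equation}
rounds. Consequently, with $A=LD+G^2$ and $\bar\sigma^2=\alpha\sigma^2/\tau$, any budget of $T$ rounds suffices for
\begin{multline}\label{eq:rate}
\frac1C\,\E\|\nabla F(\widehat\x)\|^2\le
\underbrace{\frac{\ell^4A}{T}}_{\mathrm{optimization}}
+\underbrace{\frac{\ell^6\alpha A}{\rho T}}_{\mathrm{channel\ noise}}
+\underbrace{\sqrt{\frac{\bar\sigma^2A}{T}}}_{\mathrm{statistical}}\\
+\underbrace{\ell^2\min\Big\{\Big(\frac{\bar\sigma^2A^2}{\rho T^2}\Big)^{1/3},\Big(\frac{\nu\bar\sigma^4A^3}{\rho T^3}\Big)^{1/5}\Big\}}_{\mathrm{CSI\ dependent}} .
\end{multline}
\end{theorem}

\begin{proof}[Proof Sketch]
Over $2^j$ iterations a reference moves by $O(2^j\eps)$. Aggregating this change to accuracy about $\eps$ takes about $2^j\alpha/\rho$ rounds, and it is needed only once in $2^j$ iterations. A drift argument shows that the remainders have second moment $O(V)$, however different the local losses are. Balancing the sampling time $n_0$ against the time needed to aggregate the remainders gives $\Psi_\nu$. All proofs are given in full in Section~\ref{sec:proof}.
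\end{proof}

Every term of~\eqref{eq:rate} vanishes as $T$ grows. For equal weights the leading term is $\sigma\sqrt{A/(m\tau T)}$, which has linear speedup in $m$ and $\tau$ and contains neither $\rho$ nor $\nu$. The CSI error appears only in the last term, and that term is bounded independently of $\nu$.

\subsection{Optimality}

For equal weights, let
\begin{equation}\label{eq:phi}
\Phi_\nu=1+\frac1{m\rho}+q+\Psi_\nu .
\end{equation}
The next theorem covers all randomized protocols, with adaptive local queries, arbitrary encoders and unlimited downlink messages. It remains true if each client sees all current estimates and the true gains are made public after each round.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\alpha_i=1/m$ and $\Delta_t^i\sim\mc{CN}(0,\widetilde\sigma_h^2)$. Suppose that
\[
\eps\le c\min\Big\{\frac Gm,\frac{LD}G\Big\},\qquad
d\ge C\frac{LD}{\eps^2}\ln\frac{m\tau LD\,\Phi_\nu}{\eps^2}.
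\]
If a $T$-round protocol achieves $\E\|\nabla F(\widehat\x)\|^2\le\eps^2$ on every instance satisfying Assumptions~\ref{a1}--\ref{a3}, then
\[
T\ge c\,\frac{LD}{\eps^2}\,\Phi_\nu .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We hide a sequence of about $LD/\eps^2$ random directions, called keys. Half of the clients can find the current key through rare samples, and the other half need it before the next key can be found. After $R$ rounds, about $\mu=R/q$ clients have found it. Their joint received SNR is $O(\rho(\mu+\mu^2/\nu))$, because only the estimated parts of their channels can add coherently. Delivering the key takes $\Omega(d)$ nats, so $\rho R(\mu+\mu^2/\nu)\ge c$. This forces $R\ge c\Psi_\nu$.
\end{proof}

Let $T_\nu^*$ be the minimax number of rounds for equal weights and Gaussian errors.

\begin{corollary}[Cost of Imperfect CSI]\label{cor:price}
Under~\eqref{eq:long} and the conditions of Theorem~\ref{thm:lower},
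\[
c\,\frac{LD}{\eps^2}\Phi_\nu\le T_\nu^*\le C\ell^6\,\frac{LD}{\eps^2}\Phi_\nu .
\]
Moreover, $T_\nu^*/T_1^*\le C\ell^6\min\{\nu^{1/3},m^{1/4}\}$. When $\rho=1/m$ and $q=m^{-1/2}$, we also have $T_\nu^*/T_1^*\ge c\,\ell^{-6}\min\{\nu^{1/3},m^{1/4}\}$.
\end{corollary}

If $\sigma=0$, or $\rho\ge1$, or $q\ge1/\rho$, then $\Psi_\nu\le1+q$ for every $\nu$. In these three cases, even a complete lack of CSI costs at most logarithmic factors. Since Theorem~\ref{thm:upper} allows any error law, Gaussian errors are the worst of a given variance, up to the same factors.

\section{Numerical Results}

Table~\ref{tab:phi} evaluates the formula~\eqref{eq:phi}. It omits constants and logarithms and is not a training experiment. The column $\nu=1.1$ corresponds to the error variance simulated in~\cite{charles}. Among the rows shown, CSI matters most at $\rho=1/m$, where the total received power equals the noise power.

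\begin{table}[h]
\caption{The factor $\Phi_\nu$ for $m=10^4$ and $q=10^{-2}$.}
\label{tab:phi}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$ & $\nu=1$ & $\nu=1.1$ & $\nu=8$ & $\nu=\infty$\\ \hline
$1$ & 1.06 & 1.06 & 1.10 & 1.11\\ \hline
$10^{-2}$ & 1.24 & 1.24 & 1.45 & 2.02\\ \hline
$10^{-4}$ & 3.01 & 3.04 & 4.01 & 12.01\\ \hline
$10^{-6}$ & 105.65 & 105.80 & 110.29 & 201.01\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

We have found the minimax round complexity of non-convex OTA-FL for every CSI quality, up to a factor $O(\log^6m)$. Estimation error need not cause an error floor or change the leading term of the rate. Its worst-case cost grows as the cube root of $\nu$ and saturates at $m^{1/4}$. The upper bound relies on long blocks and an error-free downlink, and we have not optimized its constants for practical use. The lower bound uses rare, large gradient noise, so the cost may be smaller under lighter tails. These cases and the logarithmic gap are not settled here.

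\onecolumn
\allowdisplaybreaks

\section{Proof}\label{sec:proof}

Auxiliary symbols are local to each subsection. For real $t$, let $\fr(t)\in[-\frac12,\frac12)$ be the representative of $t$ modulo one. Note that $|\fr(t)|\le|t|$.

\subsection{Sums Modulo One}

\begin{lemma}\label{lem:mod}
Assume~\eqref{eq:long}. Let $0<\beta\le1$, and let client $i$ hold $\boldsymbol\theta^i\in\R^{2d}$ with $|\fr(\theta_j^i)|\le\beta$ for all $j$. In $O(\ell^2+\ell^3\beta/\rho)$ rounds, within the power limit and without using $\hh_t^i$, the server can compute $\mf Y\in\R^{2d}$ such that
\[
\Pr\Big(\Big|\fr\Big(Y_j-\sum_i\theta_j^i\Big)\Big|>\frac18\Big)\le\frac1{64}\qquad\text{for every }j.
\]
\end{lemma}

\begin{proof}
We choose absolute constants in the following order: $c_1$ large, $c_2$ small, and then $C_0$ in~\eqref{eq:long} large. Put
\[
s^2=\frac1{c_1\ell},\qquad n=\lceil c_1^2\ell^2\rceil,\qquad \mc E=\frac{c_2d\rho}{n}.
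\]
Then $c_1\ell\le ns^2\le2c_1\ell$. Since $\ell^2=O(m)$, we have $\mc E/s^2\ge c_2C_0m/(2c_1)\ge n$. Split the $2d$ coordinates into groups of size $\lfloor\min\{d/2,\mc E/(s^2\beta)\}\rfloor\ge1$, with the last group possibly smaller. There are $O(1+\ell\beta/\rho)$ groups. We spend $n$ rounds on each, which gives the stated count. Fix a group $J$.

\emph{One round.} Suppose that client $i$ has $\mf b^i\in\R^J$ with $\|\mf b^i\|^2\le\mc E$. It sends $\sqrt{P/2}$ in the $i$th of $m$ pilot slots and $\sqrt{P/(2\mc E)}\,\mf b^i$ in $|J|$ common slots. This uses at most $d$ slots and energy at most $P$. The server keeps only real parts.

The pilot reveals $\mathrm{Re}\,h^i\sim\mc N(0,\sigma_h^2/2)$ in Gaussian noise of variance $\sigma_c^2/P=\sigma_h^2/(d\rho)\le\sigma_h^2/2$. By Gaussian conditioning, $\mathrm{Re}\,h^i=\varsigma a^i+e^i$. Here $a^i\sim\mc N(0,1)$ is known to the server, the constant $\varsigma$ satisfies $\varsigma^2\ge\sigma_h^2/4$, and $e^i$ is centered, independent of $a^i$, and of variance at most $\sigma_h^2/(d\rho)$. Multiplying the common slots by $\sqrt{2\mc E/P}/\varsigma$, the server obtains
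\begin{equation}\label{eq:oneround}
\sum_ia^ib_j^i+\eta_j,\qquad \E\eta_j=0,\qquad
\E\eta_j^2\le\frac4{d\rho}\Big(\mc E+\sum_i(b_j^i)^2\Big).
\end{equation}
The expectations are conditional on the past. The server then broadcasts $a^1,\dots,a^m$.

\emph{The protocol.} Start with $r_j^i=\fr(\theta_j^i)$ and $Y_j=0$. In each round, client $i$ picks signs $\iota_j^i\in\{\pm1\}$ with $|\sum_{j\in J}\iota_j^i|r_j^i||\le\frac12$. Choosing each sign to oppose the running sum achieves this. The client uses $b_j^i=s\,\iota_j^ir_j^i$. If $s|a^i|>1$ for some $i$, the group is aborted and all clients stay silent for its remaining rounds. Otherwise the server adds the value~\eqref{eq:oneround} to $Y_j$, and client $i$ updates
\[
r_j^i\leftarrow\fr\big(r_j^i(1-s\,\iota_j^ia^i)\big).
\]

\emph{Power.} When $s|a^i|\le1$, the new $\ell_1$ norm of $\mf r^i$ is at most $\sum_j|r_j^i|(1-s\,\iota_j^ia^i)\le\|\mf r^i\|_1+\frac12$. Hence, in every round,
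\[
\|\mf b^i\|^2\le\frac{s^2}2\|\mf r^i\|_1\le\frac{s^2}2\Big(\beta|J|+\frac n2\Big)\le\mc E .
\]

\emph{Accuracy.} If there is no abort, $Y_j+\sum_ir_j^i$ is congruent modulo one to $\sum_i\theta_j^i$ plus the accumulated noise $\eta_j$. So the error can exceed $1/8$ only through one of three events.

First, an abort has probability at most $2mn\,e^{-c_1\ell/2}$.

Second, the accumulated noise may exceed $1/16$ in absolute value. It is a sum of martingale differences, and by~\eqref{eq:oneround} its variance is at most $4c_2+ns^2m/(d\rho)\le4c_2+2c_1/C_0$. Chebyshev's inequality bounds the probability by $256(4c_2+2c_1/C_0)$.

Third, the group may finish without an abort but with $\sum_i|r_j^i|>1/16$. For $|u|\le1$ we have $\frac12(\sqrt{1-u}+\sqrt{1+u})\le1-u^2/8$. A standard normal $a$ is symmetric and has $\E\min\{a^2,1\}\ge\frac12$. Therefore
\[
\E\big[\sqrt{1\pm sa}\;;\ s|a|\le1\big]\le1-\tfrac18\E\min\{s^2a^2,1\}\le1-s^2/16 .
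\]
The signs are chosen before $a^i$ is drawn. Thus after $n$ rounds, $\E[\sum_i|r_j^i|^{1/2};\text{ no abort}]\le me^{-c_1\ell/16}$. The third event implies $\sum_i|r_j^i|^{1/2}>1/4$, so its probability is at most $4me^{-c_1\ell/16}$.

The constants can be chosen so that each of the three probabilities is at most $1/200$, and $3/200<1/64$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blind}}

By scaling, let $R=1$. We use Kashin's theorem in the following form~\cite{lv}. There is an absolute constant $K_0\ge1$ and, for every $d$, a matrix $\mf U\in\R^{d\times2d}$ with orthonormal rows such that every $\mf v\in\R^d$ equals $\mf U\mf p$ for some $\mf p$ with $\|\mf p\|_\infty\le K_0\|\mf v\|/\sqrt d$.

Write $\mf v^i=(4K_0/\sqrt d)\,\mf U\mf p^i$ with $\|\mf p^i\|_\infty\le\frac14$, and let $B=\lceil\log_2(6K_0/\delta)\rceil$. For each scale $b=0,\dots,B$, run Lemma~\ref{lem:mod} independently $2(B-b)+1$ times, with $\boldsymbol\theta^i=2^b\alpha_i\mf p^i$ and $\beta=\min\{1,2^b\alpha\}$. The number of rounds is
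\[
\sum_{b=0}^B(B-b+1)\,O\Big(\ell^2+\frac{\ell^3}\rho\min\{1,2^b\alpha\}\Big)
=O\Big(\ell^2B^2+\frac{\ell^3}\rho\min\{B^2,2^B\alpha\}\Big),
\]
as claimed.

Fix a coordinate $j$ and let $S=\sum_i\alpha_ip_j^i\in[-\frac14,\frac14]$. The server sets $S_{-1}=0$ and
\[
S_b=S_{b-1}+2^{-b}\operatorname{median}\,\fr(Y_j-2^bS_{b-1}),
\]
where the median is over the runs at scale $b$. Call the scale good if a majority of its runs have error at most $1/8$ in coordinate $j$. With $k=B-b+1$, it is bad with probability at most $\binom{2k-1}{k}64^{-k}\le16^{-k}$.

Suppose that $2^b|S-S_{b-1}|\le\frac14$, which holds for $b=0$. Since $\frac14+\frac18<\frac12$, each accurate run gives a value within $\frac18$ of $2^b(S-S_{b-1})$. If the scale is good, then $|S-S_b|\le2^{-b}/8$, and the hypothesis holds at scale $b+1$. If $b$ is the first bad scale, the corrections from scale $b$ onward total at most $2^{-b}$, so $|S-S_B|\le2^{1-b}$. Hence
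\[
\E(S-S_B)^2\le\frac{4^{-B}}{64}+\sum_{b=0}^B4^{1-b}16^{-(B-b+1)}\le4^{-B}.
\]
Applying $(4K_0/\sqrt d)\,\mf U$ to the $2d$ estimates gives a mean squared error of at most $32K_0^24^{-B}\le\delta^2$. \qed

\subsection{Proof of Lemma~\ref{lem:coh}}

The power limit holds because both fractions in~\eqref{eq:precoder} have norm at most one. Identify $\mathbb C$ with $\R^2$, and let $\gamma=\langle h,\clip_H(\hh)\rangle/H$ and $\mu=\E\gamma$. Clearly $\E\gamma^2\le\sigma_h^2$. The map $\clip_H$ is Lipschitz. Its divergence equals $2$ inside the disc of radius $H$ and is nonnegative outside. Gaussian integration by parts in $h$, followed by Markov's inequality with $\E|\hh|^2=H^2/4$, gives
\[
\mu=\frac{\sigma_h^2}{2H}\,\E\,(\operatorname{div}\clip_H)(\hh)\ge\frac{\sigma_h^2}{H}\Pr(|\hh|<H)\ge\frac{3\sigma_h}{8\sqrt\nu}.
\]
In each round the server forms
\[
\frac{\alpha R}{\mu\sqrt P}\,\mathrm{Re}\,\mf y_t=\sum_i\frac{\gamma_t^i}\mu\,\alpha_i\mf v^i+\frac{\alpha R}{\mu\sqrt P}\,\mathrm{Re}\,\mf w_t,
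\]
where the $\gamma_t^i$ are independent copies of $\gamma$. This estimate is unbiased, and its variance is at most $(\sigma_h^2/\mu^2)\big(\sum_i\alpha_i^2\|\mf v^i\|^2+\alpha^2R^2/(2\rho)\big)$. Since $\sigma_h^2/\mu^2\le8\nu$, averaging over $n$ rounds proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that the target $\eps$ yields $\E\|\nabla F(\widehat\x)\|^2\le C\eps^2$ within~\eqref{eq:upper} rounds. Replacing $\eps$ by $c\eps$ then changes~\eqref{eq:upper} only by a constant factor. Let $\E_k$ denote expectation given everything before iteration $k$. We will use
\[
\E_k\|\mf g_k^i-\nabla F_i(\x_k)\|^2\le V,\qquad V\ge\eps^2,\qquad Z=\alpha V/\eps^2=\alpha+q/n_0\le2 .
\]

\emph{Step 1: the references track the gradients.} Fix $i$, and let $Y_k=\|\mf c_{k-1}^i-\nabla F_i(\x_k)\|$ and $Y_*=16\sqrt V$. In one iteration the reference moves by at most $4\eps$ and the gradient by at most $\eps$. Thus $|Y_{k+1}-Y_k|\le5\eps$.

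Suppose that $Y_k\ge Y_*$. By Chebyshev's inequality, $\|\mf g_k^i-\nabla F_i(\x_k)\|\le Y_k/5$ with conditional probability at least $1-25/256>0.9$. On this event, $4\eps\le\|\mf g_k^i-\mf c_{k-1}^i\|\le6Y_k/5$. So $\mf c_k^i=(1-\theta)\mf c_{k-1}^i+\theta\mf g_k^i$ with $10\eps/(3Y_k)\le\theta\le1$, and
\[
\|\mf c_k^i-\nabla F_i(\x_k)\|\le(1-\theta)Y_k+\theta Y_k/5\le Y_k-8\eps/3 .
\]
It follows that $\E_k[Y_{k+1}-Y_k]\le-0.9\cdot\frac83\eps+0.1\cdot4\eps+\eps=-\eps$.

Let $X_k=\exp((Y_k-Y_*)/(50\eps))$. If $Y_k\ge Y_*$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\E_kX_{k+1}\le(1-\frac1{50}+\frac1{100})X_k$. If $Y_k<Y_*$, then $X_{k+1}\le2$. Hence $\E X_{k+1}\le0.99\,\E X_k+2$. Since $X_1\le e^{G/(50\eps)}$ and $K\ge2G/\eps$, we get $\E X_k\le201$ for $k>K$, and therefore $\E Y_k^4\le CV^2$.

The update moves the reference toward $\mf g_k^i$. Consequently
\begin{equation}\label{eq:moment}
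M_k^i:=\E_k\|\mf g_k^i-\mf c_k^i\|^2\le\E_k\|\mf g_k^i-\mf c_{k-1}^i\|^2\le Y_k^2+V,\qquad \E(M_k^i)^2\le CV^2\quad(k>K).
\end{equation}

\emph{Step 2: the gradient estimate.} Let $k>K$, and let $\mf o_k^i=\mf g_k^i-\mf c_k^i-\mf e_k^i$ be the part removed by clipping. The error $\boldsymbol\eta_k=\widehat{\mf g}_k-\nabla F(\x_k)$ equals
\[
\Big(\widehat{\mf c}_k-\sum_i\alpha_i\mf c_k^i\Big)+\Big(\widehat{\mf e}_k-\sum_i\alpha_i\mf e_k^i\Big)-\sum_i\alpha_i\mf o_k^i+\sum_i\alpha_i\big(\mf g_k^i-\nabla F_i(\x_k)\big).
\]
We bound the second moments of the four terms. Each aggregation uses fresh channels, so Lemmas~\ref{lem:blind} and~\ref{lem:coh} apply conditionally on their inputs.

The first term contains one aggregation error for each nonzero binary digit of $k$. By Minkowski's inequality, its root mean square is at most $\sum_{j\ge0}\eps/(j+1)^2\le2\eps$.

The second term has second moment at most $\eps^2$ if Lemma~\ref{lem:blind} is used. If Lemma~\ref{lem:coh} is used, then by~\eqref{eq:moment} its second moment is at most
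\[
\frac{8\nu}n\Big(C\alpha V+\frac{\alpha^2V^2}{\rho\eps^2}\Big)=\frac{8\nu\eps^2}n\Big(CZ+\frac{Z^2}\rho\Big)=O(\eps^2).
\]

For the third term, $\|\mf o_k^i\|$ is at most $\|\mf g_k^i-\mf c_k^i\|$ and at most $(\eps/V)\|\mf g_k^i-\mf c_k^i\|^2$. The vectors $\mf o_k^i$ are conditionally independent across clients. Separating mean and variance gives
\[
\E_k\Big\|\sum_i\alpha_i\mf o_k^i\Big\|^2\le\Big(\frac\eps V\sum_i\alpha_iM_k^i\Big)^2+\sum_i\alpha_i^2M_k^i .
\]
By~\eqref{eq:moment}, the expectation is $O(\eps^2+\alpha V)=O(\eps^2)$.

The fourth term has second moment at most $\alpha V\le2\eps^2$. Altogether, $\E\|\boldsymbol\eta_k\|^2\le C\eps^2$.

\emph{Step 3: descent.} For $k>K$, smoothness gives on every sample path
\[
F(\x_{k+1})\le F(\x_k)-\frac\eps L\Big(\|\widehat{\mf g}_k\|-\|\boldsymbol\eta_k\|-\frac\eps2\Big).
\]
Summing, and using $\x_{K+1}=\x_0$ and $K\ge2LD/\eps^2$, we obtain
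\[
\bar g:=\frac1K\sum_{k>K}\|\widehat{\mf g}_k\|\le\eps+\frac1K\sum_{k>K}\|\boldsymbol\eta_k\|.
\]
So $\E\bar g^2\le C\eps^2$. Each of the $K/2$ retained iterations has $\|\widehat{\mf g}_k\|\le2\bar g$. Therefore
\[
\E\|\nabla F(\widehat\x)\|^2\le8\,\E\bar g^2+\frac4K\sum_{k>K}\E\|\boldsymbol\eta_k\|^2\le C\eps^2 .
\]

\emph{Step 4: the number of rounds.} Sampling takes $2Kn_0$ rounds. For the references, level $j$ is used at most $2K\,2^{-j}$ times, with $\delta=2^{-j-2}(j+1)^{-2}$. Since $\alpha\ge1/m$, Lemma~\ref{lem:blind} bounds their total cost by
\[
CK\sum_{j\ge0}(j+1)^2\Big(2^{-j}\ell^2+\frac{\ell^3}\rho\min\{\alpha,2^{-j}\}\Big)=O\Big(K\Big(\ell^2+\ell^6\frac\alpha\rho\Big)\Big).
\]
For the remainders, Lemma~\ref{lem:blind} has $1/\delta=Z/\alpha\le2m$ and costs $O(\ell^4+\ell^3Z/\rho)$ rounds per iteration. If $Z\le\max\{\rho,2\alpha\}$, this is $O(\ell^4+\ell^3\alpha/\rho)$. Otherwise $Z>\rho$, so Lemma~\ref{lem:coh} costs at most $1+2\nu Z^2/\rho$, and $Z>2\alpha$, so $Z\le2q/n_0\le2q/\Psi_\nu$. The cheaper routine then costs
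\[
O\Big(\ell^4+\ell^3\min\Big\{\frac q{\rho\Psi_\nu},\frac{\nu q^2}{\rho\Psi_\nu^2}\Big\}\Big)=O(\ell^4+\ell^3\Psi_\nu),
\]
because by~\eqref{eq:psi} one of the two entries equals $\Psi_\nu$. Adding the three costs proves~\eqref{eq:upper}.

To obtain~\eqref{eq:rate}, let $\eps^2$ be a large constant times its right-hand side. If $\eps>G$, output $\x_0$. Otherwise $LD/\eps^2+G/\eps\le A/\eps^2$, and each of the four terms of~\eqref{eq:upper} is at most $T/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: the hard function.} By translation, let $\x_0=\mf 0$. We fix the following auxiliary functions.
\begin{itemize}
\item $S$ is smooth and nondecreasing, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.
\item $\varphi:\R\to[0,M]$ is smooth, nondecreasing, and constant near $\pm\infty$, with $\varphi'\ge5$ on $[-1,4]$. Thus $\varphi'(t)-t\ge1$ for all $t\le4$.
\item $\pi_r(\x)=r\chi(\|\x\|/r)\,\x/\|\x\|$, where $\chi$ is smooth, $\chi(t)=t$ on $[0,1]$, $0\le\chi'\le1$, and $\chi$ is constant on $[2,\infty)$. This map is the identity on the ball of radius $r$. It is $1$-Lipschitz and bounded by $2r$, and its second derivative has norm $O(1/r)$ in every dimension.
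\item $\psi_r\ge0$ is the Huber function, defined by $\psi_r(\mf 0)=0$ and $\nabla\psi_r=\clip_r$.
\end{itemize}
Split $\x=(\x',\x'')$ into parts of dimensions $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Take orthonormal keys $\mf u_1,\dots,\mf u_N$ in the first part and orthonormal vectors $\mf v_1,\dots,\mf v_N$ in the second. For $1\le k\le N$, define
\[
\kappa_k=\langle\mf u_k,\pi_{r_1}(\x')\rangle,\qquad
\zeta_k=\langle\mf v_k,\pi_{r_2}(\x'')\rangle,\qquad
\omega_k=S(\zeta_{k-1}-2)\big(1-S(\zeta_k-3)\big),
\]
with $\zeta_0=3$ and $\zeta_{N+1}=0$. The coordinate $\zeta_k$ records that link $k$ has been passed, and $\omega_k$ marks the link in progress. Let
\begin{align*}
f_0&=-C_1\langle\pi_2(\omega),\kappa\rangle,\\
f_A&=f_0-C_2\sum_{k=1}^N\big[S(\zeta_k-2)+S(\zeta_k-3)\big],\\
f_B&=\sum_{k=1}^N\big[S(\kappa_k-1)(M-\varphi(\zeta_k))-S(\zeta_{k+1}-1)\varphi(\zeta_k)\big],
\end{align*}
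and $f=f_A+f_B$. The constants are $C_1=3+M\sup S'$, $r_1=4C_1+1$ and $C_2=2r_1C_1$. Since $\|\kappa\|\le2r_1$, each $\partial f/\partial\zeta_k$ is $O(1)$. We can thus choose $r_2=C\sqrt N$ so that $\|\nabla_\zeta f\|\le r_2-1$ everywhere. As functions of $\x$, set
\[
H_A=f_A,\qquad H_B=f_B+\psi_{r_1}(\x')+\psi_{r_2}(\x''),\qquad H=H_A+H_B .
\]
The radius $r_1$ does not grow with $N$. A query with $\kappa_k>1$ therefore needs a constant correlation with $\mf u_k$.

We check that $H_A$ and $H_B$ have $C_3$-Lipschitz gradients for an absolute constant $C_3$. Each $\omega_k$ depends on two adjacent coordinates, so the first and second derivatives of $\zeta\mapsto\omega$ have operator norm $O(1)$. Hence $f_0$ is an inner product of bounded maps with bounded first and second derivatives, and its gradient and Hessian in $(\kappa,\zeta)$ are $O(1)$. The Hessians of the two sums have $O(1)$ nonzero entries per row, each of size $O(1)$. Also $\|\nabla_\kappa f_B\|=O(1)$, because at most $4r_1^2$ indices have $\kappa_k>1$. So for both $f_A$ and $f_B$, the $\kappa$-gradient is $O(r_1)$ and the $\zeta$-gradient is $O(r_2)$. The chain rule and the bounds on $\pi_r$ give the claim. We also have
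\[
H(\mf 0)-\inf H=O(N),\qquad \|\nabla H_A(\mf 0)\|=C_1,\qquad \nabla H_B(\mf 0)=\mf 0 .
\]

\emph{Step 2: if $\zeta_N<3$, then $\|\nabla H\|\ge1$.} Suppose to the contrary that $\zeta_N<3$ and $\|\nabla H\|<1$.

If $\|\x''\|\ge r_2$, then $\|\nabla_{\x''}H\|\ge r_2-\|\nabla_\zeta f\|\ge1$. So $\|\x''\|<r_2$. If $\|\x'\|\ge r_1$, move $\x'$ radially outward at unit speed. The velocity of $\kappa$ is a nonnegative multiple of $\kappa$ and has norm at most one. The function $f_B$ does not decrease, since $\partial f_B/\partial\kappa_k$ is nonnegative and vanishes for $\kappa_k\le1$. The function $f_A$ decreases at rate at most $4C_1$, while $\psi_{r_1}$ grows at rate $r_1=4C_1+1$. This contradicts $\|\nabla H\|<1$, so $\|\x'\|<r_1$.

Both $\pi_{r_1}$ and $\pi_{r_2}$ are therefore locally the identity. Taking inner products of $\nabla H$ with $\mf u_k$ and $\mf v_k$ gives
\begin{equation}\label{eq:stat}
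\frac{\partial f}{\partial\kappa_k}+\kappa_k>-1,\qquad \frac{\partial f}{\partial\zeta_k}+\zeta_k>-1 .
\end{equation}
Next, $|\partial f_0/\partial\zeta_k|\le2r_1C_1[S'(\zeta_k-2)+S'(\zeta_k-3)]$, so $\partial f_A/\partial\zeta_k\le0$ by the choice of $C_2$. Consequently
\[
\frac{\partial f}{\partial\zeta_k}\le-\big[S(\kappa_k-1)+S(\zeta_{k+1}-1)\big]\varphi'(\zeta_k).
\]
Together with~\eqref{eq:stat} and the property of $\varphi$, this shows for $1\le k\le N$ that
\begin{equation}\label{eq:push}
\kappa_k\ge2\ \text{ or }\ \zeta_{k+1}\ge2\quad\Longrightarrow\quad\zeta_k>4 .
\end{equation}
Let $j\ge0$ be the largest index with $\zeta_j\ge2$. By~\eqref{eq:push}, $\zeta_k>4$ for $1\le k<j$. So $\omega$ is supported on $\{j,j+1\}$, and $\pi_2(\omega)=\omega$. Now let $k\ge1$ be the smallest index with $\zeta_k<3$. Then $\omega_k=1$, and $\partial f/\partial\kappa_k\le-C_1+M\sup S'=-3$. By~\eqref{eq:stat}, $\kappa_k>2$. By~\eqref{eq:push}, $\zeta_k>4$, a contradiction.

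\emph{Step 3: the instance.} Let $n\in\{1,\lfloor m/2\rfloor\}$, and let $\mc A$ and $\mc B$ be disjoint sets of $n$ clients each. Put
\[
\gamma=\frac{3m\eps}n,\qquad\theta=\frac{C_3\gamma}L,\qquad
N=\Big\lfloor\frac{c_3nLD}{m\eps^2}\Big\rfloor,\qquad p=\min\Big\{1,\frac{C_4\gamma^2}{\sigma^2}\Big\}.
\]
The hypothesis on $\eps$ implies $\eps^2\le c^2LD/m$, so $N\ge1$. The hypothesis on $d$ gives $N\le d/8$. Let $F_i(\x)=\gamma\theta H_A(\x/\theta)$ for $i\in\mc A$, let $F_i(\x)=\gamma\theta H_B(\x/\theta)$ for $i\in\mc B$, and let $F_i=0$ otherwise.

Clients outside $\mc A$ receive exact gradients. For a client in $\mc A$, the sample is $\xi\sim\mathrm{Bernoulli}(p)$, and the sample loss is obtained by replacing $f_0$ with $(\xi/p)f_0$. Its gradient is unbiased, with variance $O(\gamma^2(1-p)/p)$, which is at most $\sigma^2$ for large $C_4$. When $\xi=0$, it involves no key.

Each $F_i$ is $L$-smooth, and $\|\nabla F_i(\mf 0)\|\le C_1\gamma\le G$. Moreover $F(\x)=3\eps\theta H(\x/\theta)$, so $F(\mf 0)-\inf F=O(\eps\theta N)$, which is at most $D$ for small $c_3$. All assumptions therefore hold. From now on, the coordinates $\kappa,\zeta$ of a point $\x$ mean those of $\x/\theta$. By Step~2, $\|\nabla F\|\ge3\eps$ wherever $\zeta_N\le1$.

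\emph{Step 4: an idealized run.} Draw $(\mf u_k)$ and $(\mf v_k)$ as independent, uniformly random orthonormal systems. By conditioning on its seed, we may take the protocol to be deterministic. We may also assume that each client makes exactly $\tau$ queries per round, that the protocol continues arbitrarily after round $T$, and that $T\le LD\Phi_\nu/\eps^2$. We use the standard bound for spherical caps: if $\mf u$ is uniform on the unit sphere of a subspace of dimension at least $d/4$ and $\|\mf a\|\le2r$, then
\begin{equation}\label{eq:cap}
\Pr(\langle\mf u,\mf a\rangle>1)\le e^{-d/(32r^2)} .
\end{equation}

The idealized run passes through stages $k=1,\dots,N$, each consisting of whole rounds. In stage $k$, queries are answered by the formulas above, with all vectors except the following replaced by zero.
\begin{itemize}
\item A client in $\mc A$ is answered using $\mf u_1,\dots,\mf u_k$ and $\mf v_1,\dots,\mf v_{k-1}$.
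\item A client in $\mc B$ is answered using $\mf u_j,\mf v_j$ for $j<k$, until it makes a query with $\kappa_k>1$. We call this a \emph{hit}. From that query on, its answers also use $\mf u_k$ and $\mf v_k$.
\end{itemize}
The stage ends with the round that contains its first hit. Hits, and the events below, are defined with the true vectors.

Call a query in stage $k$ \emph{lucky} if $\kappa_j>1$ or $\zeta_j>1$ for some $j>k$, or if $\zeta_k>1$ and its author has made no earlier hit in this stage. Call the output lucky if stage $N$ is unfinished after round $T$ and the output has $\zeta_N>1$.

A query that is not lucky receives the true answer. For a client in $\mc A$, we have $\zeta_j\le1$ for $j\ge k$. Near such a query, $\omega_j=0$ for $j>k$, and the sample loss depends neither on $\zeta_j$ for $j\ge k$ nor on $\kappa_j$ for $j>k$. For a client in $\mc B$, every product in $f_B$ that involves a withheld vector has a factor $S(t)$ with $t\le0$, where $S=S'=0$. By induction, the real and idealized runs agree until the first lucky query or the end of stage $N$.

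Each inequality in the definition of luck concerns a vector that has played no part in producing the point. For $\mf v_k$ in stage $k$, this is because hits by other clients occur in the last round of the stage, and their transmissions follow all queries of that round. Condition on the preceding vectors of the same system, on the other system, and on all samples and channel variables. The vector in question is then uniform on the unit sphere of a subspace of dimension at least $d/4$. By~\eqref{eq:cap} and the hypothesis on $d$, the probability of any luck up to round $T$ is at most
\begin{equation}\label{eq:luck}
2N(m\tau T+1)e^{-cd/N}\le1/12 .
\end{equation}

\emph{Step 5: the length of a stage.} Condition on the idealized run before stage $k$, including $\mf u_j,\mf v_j$ for $j<k$. Then $\mf u_k$ is uniform on the unit sphere orthogonal to the earlier keys. Number the rounds from the start of the stage, and fix an integer $1\le R\le m\Phi_\nu$. Let $I_t$ be the set of clients in $\mc A$ that have drawn $\xi=1$ in rounds $1,\dots,t$. Put $\mu_1=\E|I_R|$ and $\mu_2=\E|I_R|^2$. We claim that the stage ends within $R$ rounds with probability at most $1/2$, provided that
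\begin{equation}\label{eq:adm}
\mu_1\le\tfrac14\qquad\text{or}\qquad\rho R\,(\mu_1+\mu_2/\nu)\le c_4,
\end{equation}
where $c_4$ is a small absolute constant.

Continue the stage for $R$ rounds while ignoring hits. This does not change the time of the first hit. Let $W$ collect the samples, gains, estimates and received signals of these rounds, and let $\mathbb P$ be the law of $(\mf u_k,W)$. The queries and signals of clients outside $I_t$ in round $t$ are functions of $W$ alone. Let $\mathbb Q$ be the law obtained by deleting the signals of the clients in $I_t$ from $\mf y_t$, for every $t$.

Under $\mathbb Q$, the key $\mf u_k$ is independent of $W$. Let $\mc H$ be the event that a hit occurs. Since $r_1$ is an absolute constant, \eqref{eq:cap} and the hypothesis on $d$ give
\[
\mathbb Q(\mc H)\le m\tau R\,e^{-d/(32r_1^2)}\le e^{-c_5d}\le\tfrac14 .
\]
The two experiments coincide when $I_R$ is empty. Hence $\mathbb P(\mc H)\le\mu_1+\frac14$, which settles the first case of~\eqref{eq:adm}.

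For the second case, the chain rule for relative entropy and the formula for Gaussian shifts give
\[
\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac1{\sigma_c^2}\sum_{t=1}^R\E\Big\|\sum_{i\in I_t}h_t^i\mf z_t^i\Big\|^2 .
\]
Write $h_t^i=\bar h_t^i+e_t^i$ with $\bar h_t^i=\E[h_t^i\mid\hh_t^i]$, so that $\E|\bar h_t^i|^2=\sigma_h^2/\nu$. The errors are Gaussian, so the $e_t^i$ are centered and independent of each other, of all estimates, of $I_t$, and of the signals of round $t$. The set $I_t$ depends only on the samples. Therefore
\[
\E\Big\|\sum_{i\in I_t}h_t^i\mf z_t^i\Big\|^2
\le P\,\E\Big[|I_t|\sum_{i\in I_t}|\bar h_t^i|^2\Big]+P\sigma_h^2\,\E|I_t|
\le P\sigma_h^2\Big(\frac{\mu_2}\nu+\mu_1\Big).
\]
Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le d\rho R(\mu_1+\mu_2/\nu)\le c_4d$. Data processing for the indicator of $\mc H$ yields
\[
\mathbb P(\mc H)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mc H))}\le\frac{c_4d+\ln2}{c_5d}\le\frac12
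\]
for $c_4=c_5/4$. This proves the claim.

\emph{Step 6: counting stages.} Let $R$ satisfy~\eqref{eq:adm}, and suppose that $T\le NR/4$. To finish all $N$ stages by round $T$, at least $3N/4$ of them must end within $R$ rounds. The expected number of such stages is at most $N/2$, so by Markov's inequality this has probability at most $2/3$. If instead $T<N$, the stages cannot all finish.

In either case, \eqref{eq:luck} shows that the real output has $\zeta_N\le1$ with probability at least $\frac13-\frac1{12}=\frac14$. Then $\E\|\nabla F(\widehat\x)\|^2\ge9\eps^2/4$ on average over the instances, and the protocol fails on one of them. A successful protocol therefore has $T\ge N$, and $T>NR/4$ for every $R$ as in Step~5 that satisfies~\eqref{eq:adm}.

Take $n=\lfloor m/2\rfloor$. Then $N\ge cLD/\eps^2$, which gives the term $1$ of $\Phi_\nu$. If $\sigma>0$, then $\mu_1\le n\tau pR\le CR/q$. Also $\mu_2\le\mu_1+\mu_1^2$, because $|I_R|$ is binomial. Hence
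\[
\rho R\Big(\mu_1+\frac{\mu_2}\nu\Big)\le C\Big(\frac{\rho R^2}q+\frac{\rho R^3}{\nu q^2}\Big).
\]
So~\eqref{eq:adm} holds for $R=\lfloor cq\rfloor$ and for $R=\lfloor c\Psi_\nu\rfloor$, which gives the terms $q$ and $\Psi_\nu$.

Take $n=1$. Then $N\ge cLD/(m\eps^2)$ and $\mu_1,\mu_2\le1$. So~\eqref{eq:adm} holds for $R=\lfloor c/\rho\rfloor$, which gives the term $1/(m\rho)$.

If one of these values of $R$ is zero, the corresponding term is $O(1)$ and is covered by the term $1$. The largest of the four terms is at least $\Phi_\nu/4$, and the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:price}}

The condition on $\eps$ gives $G/\eps\le LD/\eps^2$, so the first statement follows from the two theorems. It remains to compare $\Phi_\nu$ with $\Phi_1$.

Clearly $\Psi_\nu\le\nu^{1/3}\Psi_1$. If $\Psi_1=(q/\rho)^{1/2}$, then $\Psi_\nu=\Psi_1$. Otherwise $\Psi_1=(q^2/\rho)^{1/3}$, and
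\[
\Psi_\nu\le\Big(\frac q\rho\Big)^{1/2}=m^{1/4}\,\Psi_1^{3/4}\Big(\frac1{m\rho}\Big)^{1/4}\le m^{1/4}\Phi_1 .
\]
Hence $\Phi_\nu\le2\min\{\nu^{1/3},m^{1/4}\}\,\Phi_1$. At $\rho=1/m$ and $q=m^{-1/2}$, we have $\Phi_1\le4$ and $\Psi_\nu=\min\{\nu^{1/3},m^{1/4}\}$, which gives the reverse inequality up to a constant. \qed

\end{document}
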